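\documentclass[prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\av}{\mathbb{E}}

\begin{document}

\title{Exact transport statistics of chaotic cavities with two non-ideal leads are \#P-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far exact finite-channel results can be pushed for chaotic cavities with broken
time-reversal symmetry and tunnel barriers. Three quantities are considered: the moments of the
conductance, its distribution, and the joint density of reflection eigenvalues. If only the
narrower lead is non-ideal, any order of their expansion in the barrier opacities can be computed
in polynomial time. We prove that all three problems are \#P-hard when both leads carry
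channel-dependent barriers, the channel number and the orders of the moment and of the expansion
being part of the input. Evaluating the same quantities to a prescribed number of digits is also
\#P-hard, even for leads of equal width with all opacities in an arbitrary fixed interval. Hence,
unless permanents can be computed in polynomial time, the determinantal solution for one non-ideal
lead has no efficiently computable extension to two. The proof is an explicit reduction from the
permanent, based on Schur function expansions.
\end{abstract}

\maketitle

\section{Introduction}

Phase-coherent transport through a cavity with chaotic classical dynamics is described by random
matrix theory, which replaces the scattering matrix $S$ by a random unitary
matrix.\cite{beenakker,review} Much of the appeal of this description comes from its solvability.
Transport statistics are integrals whose dimension grows with the number of channels, and yet they
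have repeatedly been reduced to closed formulas, determinants or recursions.

Let two leads with $N_1\le N_2$ channels be attached to the cavity, and put $N=N_1+N_2$.
Time-reversal symmetry is broken throughout this work ($\beta=2$). We write $R_1,\ldots,R_{N_1}$
for the reflection eigenvalues, so that the dimensionless conductance is $G=N_1-\Tr R$.

For ideal leads $S$ follows the Haar measure of $U(N)$, and the joint probability density (jpd) of
the reflection eigenvalues is\cite{bm,jpb}
\be\label{ideal}
P_0(R)=Z\,\Delta(R)^2\prod_{i=1}^{N_1}(1-R_i)^{N_2-N_1},\qquad
Z=\prod_{i=1}^{N_1}\frac{(N-i)!}{(N_1-i)!\,(N_2-i)!\,i!},
\ee
with $\Delta(x)=\prod_{i<j}(x_i-x_j)$. Selberg integrals and Schur functions give all moments of
$G$, as well as its distribution,\cite{ss,novaes,kss} and the cumulants obey recursions that come
from integrable systems.\cite{ok,ms}

Tunnel barriers are specified by diagonal matrices $\gamma$ and $\gamma'$, one for each lead, whose
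entries are the opacities of the channels (one minus the tunneling probabilities). With
$\varrho=\mathrm{diag}(\sqrt\gamma,\sqrt{\gamma'})$, the density of $S$ relative to the Haar
measure is the Poisson kernel\cite{brouwer}
\be\label{poisson}
\mathcal N\,|\det(1-\varrho S)|^{-2N},\qquad \mathcal N={\det}^N(1-\gamma)\,{\det}^N(1-\gamma').
\ee
Single-channel leads and the many-channel limit were treated early on.\cite{bb94,bb96} For
arbitrary channel numbers and $\gamma'=0$, Vidal and Kanzieper\cite{vk} found that the jpd is a
determinant, and other symmetry classes followed.\cite{jvk} Rodr\'iguez-P\'erez, Marino, Novaes and
Vivo\cite{source} turned that determinant into a perturbation theory in $\gamma$, which they
carried to second order. They named two desirable improvements within $\beta=2$: higher orders and,
above all, a second non-ideal lead. The latter is also posed as a problem in
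Ref.~\onlinecite{vk}. Semiclassical matrix models have since produced simpler series for one
barrier,\cite{bn} and series for two barriers that are uniform within each lead.\cite{obn}

Here we show that the first improvement is computationally easy and that the second is as hard as
computing permanents. We consider three observables,
\be\label{three}
\langle G^q\rangle,\qquad \mathrm{Prob}(G>g),\qquad P(R),
\ee
the last being the jpd in the presence of barriers. Each has the form $\mathcal N\sum_{k\ge0}X_k$,
with $X_k$ a homogeneous polynomial of degree $k$ in the opacities. To \emph{expand} an observable
is to compute $X_k$ exactly. To \emph{evaluate} it is to compute it with error at most $2^{-L}$.
The entries of $\gamma,\gamma',R$ and the threshold $g$ are rational, and polynomial time means
polynomial in their bit lengths and in $N,q,k,L$. A task is \#P-hard if a polynomial-time algorithm
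that may call it as a subroutine can compute the permanent of any zero-one matrix. By Valiant's
theorem,\cite{valiant} solving such a task in polynomial time would solve every counting problem in
\#P, and in particular would give $\mathrm P=\mathrm{NP}$. Our results are as follows.

\medskip\noindent\textbf{Result 1.} \emph{If $\gamma'=0$ and $N_1\le N_2$, each observable in
\eqref{three} can be expanded in polynomial time. It can be evaluated in polynomial time provided
all $\gamma_i$ are below a fixed $b<1$.}

\medskip\noindent\textbf{Result 2.} \emph{Fix $0\le b_-<b_+<1$. With two non-ideal leads, expanding
and evaluating each observable in \eqref{three} are \#P-hard tasks, even if $N_1=N_2$ and all
opacities, which may differ from channel to channel, lie in $(b_-,b_+)$.}

\medskip\noindent\textbf{Result 3.} \emph{Suppose that, for all $N_1=N_2$, $q$, $k$ and $L$, a
polynomial-time algorithm expands $\langle G^q\rangle$ correctly for at least $90\%$ of the choices
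of $(\gamma,\gamma')$ with entries in $\{j/2^L:0\le j<2^L\}$. Then permanents can be computed in
randomized polynomial time.}

\medskip
Result 1 is a short consequence of Refs.~\onlinecite{vk,source}, and serves for comparison.
Result 2 is the main one. Unless permanents are easy, it rules out any general two-lead formula
built from determinants or Pfaffians of polynomial size with efficiently computable entries, and
any efficient recursion for the moments. Result 3 shows that the difficulty is not confined to
specially tuned barriers. We know of no earlier lower bound of this kind for these quantities.

The closest hardness results concern Littlewood-Richardson coefficients, which are \#P-complete for
binary\cite{narayanan} and even unary\cite{unary} input. We do not use them. Indeed the mere
presence of these coefficients decides nothing, since they also occur in the one-lead series of
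Ref.~\onlinecite{source}, which is easy by Result 1.

\section{Expansion in the opacities}\label{sec:exp}

We use standard facts about Schur polynomials $s_\lambda$ and complete symmetric polynomials
$h_j$.\cite{macdonald} Let $(a)_j$ be the rising factorial, let
$[a]_\lambda=\prod_{(i,j)\in\lambda}(a+j-i)$, and let $H_\lambda$ be the product of the hook
lengths of $\lambda$, so that $s_\lambda(1^a)=[a]_\lambda/H_\lambda$. If $\lambda$ has at most $m$
parts and $l_j=\lambda_j+m-j$, then
\be\label{facts}
s_\lambda=\det(h_{l_j-m+i})_{i,j=1}^m,\qquad
[a]_\lambda=\prod_{j=1}^m\frac{(a-m+1)_{l_j}}{(a-m+1)_{m-j}},\qquad
\frac1{H_\lambda}=\frac{\Delta(l)}{\prod_jl_j!},
\ee
where $h_j=0$ for $j<0$. The Littlewood-Richardson coefficients are defined by
$s_\lambda s_\mu=\sum_\nu C^\nu_{\lambda\mu}s_\nu$.

Let $f_k(X)=\sum_{\nu\vdash k}s_\nu(1^N)s_\nu(X)$ be the part of degree $k$ of $\det(1-X)^{-N}$.
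Multiplying $S$ by a phase changes neither $R$ nor the Haar measure, so \eqref{poisson} gives
\be\label{W}
P(R)=\mathcal N P_0(R)\sum_{k\ge0}W_k(R),\qquad
W_k(R)=\av\big[f_k(\varrho S)f_k(\varrho S^*)\,\big|\,R\big].
\ee
Here the star is complex conjugation and the average is over the Haar measure at fixed $R$. A
change of sign of an entry of $\varrho$ can be absorbed into $S$. Hence $W_k$ is a homogeneous
polynomial of degree $k$ in the opacities.

If the opacities are complex with modulus at most $b<1$, each factor $f_k$ in \eqref{W} is bounded
by $\binom{N^2+k-1}{k}b^{k/2}$. Therefore
\be\label{bound}
\sum_k|X_k|\le X_{\max}\,(1-\sqrt b)^{-2N^2},
\ee
where $X_{\max}$ is $N_1^q$, $1$ or $Z$ for the three observables.

Now let $N_1=N_2=n$. In the polar decomposition,
\be
S=\begin{pmatrix}u&0\\0&u'\end{pmatrix}S_0\begin{pmatrix}v&0\\0&v'\end{pmatrix},\qquad
S_0=\begin{pmatrix}\xi&\zeta\\\zeta&-\xi\end{pmatrix},\qquad \xi=\sqrt R,\quad\zeta=\sqrt{1-R},
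\ee
the matrices $u,u',v,v'$ may be taken independent and Haar distributed in $U(n)$. With
$A=v\sqrt\gamma\,u$ and $B=v'\sqrt{\gamma'}\,u'$ we have
\be\label{WAB}
W_k=\av\, f_k\big(\mathrm{diag}(A,B)S_0\big)\,f_k\big(\mathrm{diag}(A^*,B^*)S_0\big).
\ee

Regard the $\xi_i$ and $\zeta_i$ as independent variables. Then \eqref{WAB} is homogeneous of
degree $2k$ in them. It is even in each one, because a change of sign amounts to multiplying $S_0$
by diagonal sign matrices, which the Haar measures absorb. So $W_k$ is a polynomial in $R$ of
degree at most $k$, and its part of degree $k$, which we call $W_k^{\rm top}$, is obtained by
replacing $\zeta^2=1-R$ with $\zeta^2=-R$. For $\zeta=\mathrm i\xi$ the matrix $S_0$ factorizes,
\be
S_0=\begin{pmatrix}1\\\mathrm i\end{pmatrix}\xi\begin{pmatrix}1&\mathrm i\end{pmatrix},
\qquad\text{so that}\qquad
\det\big(1-\mathrm{diag}(A,B)S_0\big)=\det\big(1-\xi(A-B)\big).
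\ee
The same holds with $A^*,B^*$. Thus $W_k^{\rm top}=\av|f_k(\xi(A-B))|^2$.

Let $Y$ be a bounded random $n\times n$ matrix whose law is invariant under left and right
multiplication by unitaries, such as $A$, $B$ or $A-B$. For partitions with at most $n$ parts,
Schur orthogonality gives
\be
\av\,s_\nu(\xi Y)s_{\nu'}(\xi Y)^*=\delta_{\nu\nu'}\,
\frac{s_\nu(R)\,\av s_\nu(Y^\dagger Y)}{s_\nu(1^n)^2}.
\ee
Put $F_\nu(Y)=\av s_\nu(Y^\dagger Y)/[n]_\nu^2$. Since $e^{\Tr X}=\sum_\nu s_\nu(X)/H_\nu$, we find
\be
\av|f_k(\xi Y)|^2=\sum_{\nu\vdash k}[2n]_\nu^2\,s_\nu(R)F_\nu(Y),\qquad
\av|e^{\Tr\xi Y}|^2=\sum_\nu s_\nu(R)F_\nu(Y).
\ee
For $Y=A-B$ the second average is the product of those for $A$ and $B$, by independence. Comparing
coefficients of $s_\nu(R)$ determines $F_\nu(A-B)$, and we arrive at
\be\label{top}
W_k^{\rm top}(R)=\sum_{\nu\vdash k}[2n]_\nu^2\,s_\nu(R)\sum_{\lambda,\mu}C^\nu_{\lambda\mu}\,
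\frac{s_\lambda(\gamma)\,s_\mu(\gamma')}{[n]_\lambda^2\,[n]_\mu^2},
\ee
where all partitions have at most $n$ parts.

As a check, take $n=1$ and $\gamma'=\gamma$. Directly from \eqref{WAB}, $W_1=8\gamma R$ and
$W_2=\gamma^2(54R^2-24R+4)$, whose leading terms agree with \eqref{top}. They give
$\langle G\rangle=\frac12-\frac23\gamma+\frac16\gamma^2$ to second order, which is the known
single-channel value.\cite{bb94,obn}

\section{Moments and distribution}\label{sec:mom}

The conductance density of an ideal cavity is piecewise polynomial,\cite{kss} and this persists at
each order in the opacities. Assume that $W_k$ is a polynomial of degree at most $k$ in $R$. We
have just seen this for $N_1=N_2$, and for $\gamma'=0$ it follows from \eqref{onelead} below. Write
the indicator of the cube $[0,1]^{N_1}$ as an alternating sum of indicators of orthants based at
its vertices, and integrate $P_0W_k$ over $\Tr R<x$. This shows that the $k$th term of the density
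of $G$ is a polynomial of degree less than $d=N_1N_2+k$ on each of the $N_1$ intervals $(j,j+1)$.

A nonzero function of this kind changes sign at most $N_1d-1$ times. Some polynomial of degree less
than $N_1d$ therefore has a positive integral against it. It follows that the $N_1d$ coefficients
of the density and its moments of order $q<N_1d$ are related by an explicit nonsingular rational
matrix of polynomial size. The coefficients can also be interpolated from values of the
distribution function. We conclude that \emph{expanding $\langle G^q\rangle$ and expanding
$\mathrm{Prob}(G>g)$ reduce to each other in polynomial time.}

\section{One non-ideal lead to all orders}

For $\gamma'=0$ the series for the jpd is\cite{vk,source}
\be\label{onelead}
\sum_kW_k=\sum_\lambda\frac{[N]_\lambda^2}{[N_1]_\lambda^2}\,s_\lambda(\gamma)s_\lambda(R),
\ee
over partitions with at most $N_1$ parts. By \eqref{facts} and the Cauchy-Binet formula, it equals
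$\det(\phi_i(R_j))/\Delta(R)$, where
\be
\phi_i(x)=\sum_{a\ge0}\frac{(N-i+1)_a^2}{(N_1-i+1)_a^2}\,h_a(\gamma)\,x^{a+N_1-i}.
\ee
Andr\'eief's identity then yields
\be
\langle e^{zG}\rangle=N_1!\,Z\,\mathcal N\,
\det\left(\int_0^1\phi_i(x)\,x^{N_1-j}(1-x)^{N_2-N_1}e^{z(1-x)}\,dx\right)_{i,j=1}^{N_1}.
\ee

Replace $\gamma$ by $\epsilon\gamma$, and truncate the entries of both determinants at orders
$\epsilon^k$ and $z^q$. The entries become polynomials with explicit rational coefficients, and the
determinants can be computed in polynomial time by interpolation. This expands the jpd and the
moments, and Section~\ref{sec:mom} takes care of the distribution. Finally, applying \eqref{bound}
with a fixed $b'\in(b,1)$ gives $|X_k|\le X_{\max}(1-\sqrt{b'})^{-2N^2}(b/b')^k$. Polynomially many
terms therefore suffice for an error $2^{-L}$. This proves Result 1.

\section{Isolating the highest degree}\label{sec:iso}

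From now on $N_1=N_2=n$. We assume a subroutine for one of the tasks in Result 2, and call a
quantity \emph{accessible} if it can be computed in polynomial time with its help. We must show
that the permanent is accessible.

We first show that evaluation allows expansion. The polynomial $X_k$ has a known denominator of
polynomial bit length. Indeed, by the Weingarten formula,\cite{cs} the Haar average of a monomial
of degree $j\le k$ in $u$ and in $u^*$ is an integer combination of the numbers
$1/(j!\,[n]_\lambda)$, with $\lambda\vdash j$ having at most $n$ parts. By \eqref{WAB}, the
polynomial $((n+k)!)^{4k+4}\,W_k$ in $\gamma,\gamma',R$ has integer coefficients. Integrating
monomials over the cube gives a denominator for the moments, and the matrix of
Section~\ref{sec:mom} gives one for the distribution. So it is enough to approximate $X_k$ with
exponential precision and round.

The approximation is done by numerical analytic continuation, a standard device.\cite{muller}
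Suppose $f$ is holomorphic within distance $\delta$ of a real point $\tau_0$, is real on the real
axis, and can be evaluated just to the right of $\tau_0$. For a step $\eta\le\delta/(2j)$, its
$j$th divided difference differs from its $j$th Taylor coefficient by at most
$j(j+1)\eta(2/\delta)^{j+1}\sup|f|$. Errors in the values of $f$ are amplified by at most
$(2/\eta)^j$. With $\eta$ exponentially small we obtain the Taylor coefficients, and hence $f$
within distance $\delta/2$ of $\tau_0$. For fixed $\delta$ the cost is polynomial in the number of
digits and in $\log(2+\sup|f|)$.

The evaluation subroutine provides $\sum_kX_k$ on $(b_-,b_+)^{2n}$, because
$\mathcal N\ge(1-b_+)^{N^2}$ there. Fix a rational $c\in(b_-,b_+)$ and restrict this sum to the
segment, parametrized by $[0,1]$, from $(c,\ldots,c)$ to any rational point of $[0,c]^{2n}$. By
\eqref{bound} the previous paragraph applies all along it, with $\delta=(1-c)/2$. A number of steps
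that depends only on $c$ takes us to the end point, so $\sum_kX_k$ can be evaluated on
$[0,c]^{2n}$. One more application, at $\epsilon=0$ on the ray $(\epsilon\gamma,\epsilon\gamma')$,
gives $X_k$ there.

For either kind of subroutine, then, $X_k$ is accessible on an open box of opacities. Interpolating
along lines, it is accessible at \emph{all} rational $\gamma,\gamma'$, physical or not.

Next we extract \eqref{top}. If the observable is the jpd, we divide by $P_0(R)$ at points with
distinct coordinates and interpolate along lines to get $W_k(R)$ at every rational $R$. Scaling $R$
then isolates $W_k^{\rm top}$.

For the other two observables, Section~\ref{sec:mom} gives us the $k$th term of
$\mathrm{Prob}(G>n-x)$. When $0\le x\le1$ the simplex $\{R_i\ge0,\ \Tr R<x\}$ lies inside the cube.
That term is then a polynomial in $x$, whose coefficient of $x^{n^2+k}$ is
\be
\frac{Z}{(n^2+k)!}\int_{[0,\infty)^n}e^{-\Tr R}\,\Delta(R)^2\,W_k^{\rm top}(R)\,dR.
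\ee
By Andr\'eief's identity and \eqref{facts},
\be
\int_{[0,\infty)^n}e^{-\Tr R}\Delta(R)^2s_\nu(R)\,dR
=\frac{[n]_\nu^2}{H_\nu}\;n!\prod_{j=0}^{n-1}(j!)^2.
\ee

In all cases we may also scale $\gamma'$ to separate the degrees $\kappa$ and $\kappa'$ in the two
leads. The outcome is that, for $n\ge\kappa+\kappa'$ and all rational arguments, \emph{the sum
\be\label{Q}
Q_{\kappa\kappa'}=\sum_{\lambda\vdash\kappa}\sum_{\mu\vdash\kappa'}\sum_\nu
\Lambda_\nu\,C^\nu_{\lambda\mu}\,\frac{s_\lambda(\gamma)\,s_\mu(\gamma')}{[n]_\lambda^2\,[n]_\mu^2}
\ee
is accessible}, where
\be\label{Lambda}
\Lambda_\nu=\frac{[2n]_\nu^2\,[n]_\nu^2}{H_\nu}\quad\text{(conductance)},\qquad
\Lambda_\nu=[2n]_\nu^2\,s_\nu(R)\quad\text{(jpd)}.
\ee

\section{A half-integer number of channels}\label{sec:half}

We would like to set $n=m/2$ in \eqref{Q}, with $m$ odd. The factor $[2n]_\nu$ would then restrict
all partitions to $m$ rows, and no denominator would vanish. We would also like the $h_j(\gamma)$
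and $h_j(\gamma')$ to be free parameters, as in algebraic complexity arguments for symmetric
polynomials.\cite{bj,chaugule} Both can be arranged by working modulo a prime.

Let $m\ge3$ be odd, let $K\ge m$, and let $p>4K$ be prime. Costs are now measured in terms of $K$
and $p$. We take
\be
n=Kp+\frac{m+p}2,
\ee
so that $n=m/2$ in the field $\Fp$, and we consider only $\kappa+\kappa'\le K$. The symbol $\doteq$
will mean equality in $\Fp$ up to a nonzero, easily computed factor that depends only on $m$, $p$
and the choice in \eqref{Lambda}.

Any values $h_1,\ldots,h_K\in\Fp$ are attained by the complete symmetric polynomials of an integer
vector of length $n$. To find one, convert the $h_j$ into power sums $\pi_j$ by Newton's
identities, and solve the Vandermonde system
\be
\sum_{a=1}^Kn_a\,a^j\equiv\pi_j\pmod p,\qquad 1\le j\le K,
\ee
for $n_a\in\{0,\ldots,p-1\}$. The vector has $n_a$ entries equal to $a$, and its other entries are
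zero. We use this construction for $\gamma$ and $\gamma'$. In the case of the jpd we also use it
for $R$, with $h_j(R)\equiv j!$.

Each factor of $[n]_\lambda$ is congruent to half an odd integer of modulus less than $3K$, so it
is invertible modulo $p$. So is $H_\nu$. Hence \eqref{Q} can be reduced modulo $p$ term by term.
Since $[2n]_\nu\equiv[m]_\nu$, only those $\nu$ with at most $m$ parts survive, and the same is
then true of $\lambda$ and $\mu$.

Put $\alpha=1-m/2$, and note that $(\alpha)_l$ and $l!$ are nonzero in $\Fp$ for $l\le2K$. To a
sequence $h=(h_0,\ldots,h_K)$ in $\Fp$, extended by zeros, we associate
\be\label{UV}
V_i^h(y)=\sum_xh_x\frac{y^{x+m-i}}{(\alpha)^2_{x+m-i}},\qquad
U_h(y_1,\ldots,y_m)=\frac{\det\big(V_i^h(y_j)\big)_{i,j=1}^m}{\Delta(y)}.
\ee
The Cauchy-Binet formula and \eqref{facts} give
\be\label{Uschur}
U_h(y)\doteq\sum_\lambda\det(h_{\lambda_j-j+i})_{i,j=1}^m\,\frac{s_\lambda(y)}{[n]_\lambda^2}
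\ee
in degrees up to $K$. Let $U_h^{(\kappa)}$ be the homogeneous part of degree $\kappa$. Let
$\mathcal L$ be the linear functional on symmetric polynomials in $y_1,\ldots,y_m$ of degree at
most $K$ defined by $\mathcal L(s_\nu)=\Lambda_\nu$.

If $h_0=h_0'=1$, we choose $\gamma$ and $\gamma'$ that realize $h$ and $h'$. Then \eqref{Q} and
\eqref{Uschur} say that
\be\label{access}
Q_{\kappa\kappa'}\doteq\mathcal L\big(U_h^{(\kappa)}U_{h'}^{(\kappa')}\big).
\ee
The right side is a homogeneous polynomial of degree $m$ in the entries of $h$, and likewise in
those of $h'$. Scaling therefore covers all nonzero $h_0,h_0'$, and interpolation in $h_0,h_0'$
covers the value zero. Thus \emph{the right side of \eqref{access} is accessible for arbitrary
sequences $h$ and $h'$.}

We shall need a more explicit form of $\mathcal L$. Let $\nu_m\ge m$ and $l_j=\nu_j+m-j$. From
\eqref{facts}, and from $\det((l_j-m+i)!)=\pm\Delta(l)\prod_j(l_j-m+1)!$ in the case of the jpd,
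\be
\Lambda_\nu\doteq\Delta(l)\prod_{j=1}^mw(l_j),\qquad
w(l)=\begin{cases}l!\,(\alpha)_l^2&\text{(conductance)},\\
(l!)^2\,(l-m+1)!&\text{(jpd)}.\end{cases}
\ee
In both cases $w(l+1)/w(l)$ is a \emph{monic cubic} polynomial in $l$, and from here on they need
not be distinguished. Define a linear functional on monomials with all exponents at least $m$ by
$\Omega(y^l)=\Delta(l)\prod_jw(l_j)$. It is antisymmetric in $l$, so
$\Omega(\Delta s_\nu)=m!\,\Delta(l)\prod_jw(l_j)$. Consequently
\be\label{Omega}
\mathcal L(f)\doteq\Omega(\Delta f)\qquad\text{whenever $(y_1\cdots y_m)^m$ divides $f$.}
\ee

\section{Choosing the two barriers}\label{sec:choose}

Let $z_1,\ldots,z_M\in\Fp$ be nonzero with distinct cubes, and let
$\mathbf v_1,\ldots,\mathbf v_M\in\Fp^m$ be arbitrary column vectors. Our aim in this section is to
compute
\be\label{Xi}
\Xi=\sum_{I}\det(\mathbf v_I)\,\frac{\Delta(z_I)^2}{\Delta(z_I^3)},
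\ee
where $I$ runs over the $m$-element subsets of $\{1,\ldots,M\}$, listed in increasing order. The
second lead will carry the vectors and the first lead will carry the points. We set
\be\label{K}
\kappa_0=2m^2M,\qquad K=m\big(m+3\kappa_0+3m(m-1)\big)+\kappa_0.
\ee

We begin with the second lead. The polynomials in \eqref{UV} satisfy
\be
V^{h'}_{i+1}=\mathcal DV^{h'}_i,\qquad \mathcal D=\frac1y\Big(y\frac d{dy}+\alpha-1\Big)^2 .
\ee
At a point $y\ne0$, the value of $V_i^{h'}$ is therefore $y^{i-1}$ times the derivative of order
$2i-2$ of $V_1^{h'}$, plus a combination of lower derivatives. This system is triangular, so any
values of $V_1^{h'},\ldots,V_m^{h'}$ at that point can be obtained by prescribing the derivatives
of $V_1^{h'}$ up to order $2m-2$. Now $V_1^{h'}$ is $y^{m-1}$ times an arbitrary polynomial.
Hermite interpolation at the $M$ distinct nonzero points $z_s^3$ thus provides a sequence $h'$,
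supported on $x<(2m-1)M$, with $V_i^{h'}(z_s^3)=(\mathbf v_s)_i$ for all $i$ and $s$. Then $U_{h'}$
has degree at most $\kappa_0$, and
\be\label{Uvalues}
U_{h'}(z_I^3)=\frac{\det(\mathbf v_I)}{\Delta(z_I^3)}.
\ee

We turn to the first lead. Fix $\kappa'\le\kappa_0$, write
$U_{h'}^{(\kappa')}=\sum_bc_b\,y^b$ as a sum of monomials, and put $E=3\kappa'+3m(m-1)$. Let $h$ be
supported on the window $m\le x\le m+E$. Then $U_h$ has degree at most $m(m+E)$ and is divisible by
$(y_1\cdots y_m)^m$. Summing \eqref{access} over $\kappa$, which \eqref{K} permits, and using
\eqref{Omega}, we see that $\Omega(\Delta U_hU_{h'}^{(\kappa')})$ is accessible. Expanding the
determinant $\Delta U_h$ gives
\be\label{etaPhi}
\Omega\big(\Delta U_hU_{h'}^{(\kappa')}\big)=\sum_{x_1,\ldots,x_m}\Phi(x)\prod_{j=1}^m\eta(x_j),
\qquad \eta(x)=\frac{h_x\,w(x)}{(\alpha)^2_{x+m-1}}.
\ee
Here each $x_j$ runs over the window and, with $a_j=m-\sigma(j)$ for a permutation $\sigma$ of
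$\{1,\ldots,m\}$,
\be
\Phi(x)=\sum_\sigma\mathrm{sgn}\,\sigma\sum_bc_b\,\Delta(x+a+b)
\prod_{j=1}^m\frac{w(x_j+a_j+b_j)}{w(x_j)}\,(\alpha+x_j+a_j)^2_{m-1-a_j}.
\ee
Because $w(l+1)/w(l)$ is a monic cubic, the $j$th factor in the product is a monic polynomial in
$x_j$ of degree
\be
3(a_j+b_j)+2(m-1-a_j)=a_j+3b_j+2m-2.
\ee
So $\Phi$ is a polynomial of total degree at most $E$, and it does not depend on $h$. Since
$\sum_\sigma\mathrm{sgn}\,\sigma\;x^a=\Delta(x)$, its part of degree $E$ is
\be\label{Phitop}
\Delta(x)^2\,U_{h'}^{(\kappa')}(x_1^3,\ldots,x_m^3)\prod_{j=1}^mx_j^{2m-2}.
\ee

The $E+1$ numbers $\eta(x)$ are at our disposal, because $w(x)\ne0$ on the window. Given
$\tau\in\Fp$, we fix them by solving the Vandermonde system
\be
\sum_{x=m}^{m+E}\eta(x)\,x^j=\sum_{s=1}^Mz_s^{2-2m}\,(\tau z_s)^j,\qquad 0\le j\le E.
\ee
As $\Phi$ has degree at most $E$ in each variable, \eqref{etaPhi} becomes
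\be
\sum_{s_1,\ldots,s_m=1}^M\Phi(\tau z_{s_1},\ldots,\tau z_{s_m})\prod_{j=1}^mz_{s_j}^{2-2m}.
\ee
This is a polynomial in $\tau$ of degree at most $E<p$, which we interpolate. By \eqref{Phitop} its
coefficient of $\tau^E$ is $m!\sum_I\Delta(z_I)^2\,U_{h'}^{(\kappa')}(z_I^3)$. Summing over
$\kappa'$ and using \eqref{Uvalues}, we conclude that \emph{the sum $\Xi$ in \eqref{Xi} is
accessible for all such points $z_s$ and vectors $\mathbf v_s$.}

The role of the second barrier is visible here. Without it $U_{h'}$ is constant, and the same steps
lead only to $\sum_I\Delta(z_I)^2$, which is a Hankel determinant.

\section{The permanent}

Let $\mathcal A$ be a zero-one matrix of size $r$. Adding diagonal entries equal to one if
necessary, we assume that $r\ge3$ is odd. Take $m=3r$, $M=3r^2$, $J=m^2$, and $K$ as in \eqref{K}.
Let $p>4K+4JM^2$ be a prime with $p\equiv1\pmod3$, and let $\omega\in\Fp$ be a primitive cube root
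of unity.

We label the $M$ points by triples $s=(i,j,e)$ with $1\le i,j\le r$ and $e\in\{0,1,2\}$, in
lexicographic order. Two points with the same $(i,j)$ will be called siblings. With
$\mathbf e_1,\ldots,\mathbf e_m$ the standard basis of $\Fp^m$ and $\epsilon$ an indeterminate,
define
\be
\mathbf v_{ij0}=\mathcal A_{ij}\,\mathbf e_i,\qquad \mathbf v_{ij1}=\mathbf e_{r+j},\qquad
\mathbf v_{ij2}=\mathbf e_{2r+j},\qquad
z_{ije}=\omega^e\theta_{ije},\quad\theta_{ije}=i+j\epsilon+e\,\epsilon^J .
\ee
The sum \eqref{Xi} becomes a rational function,
\be\label{Xieps}
\Xi(\epsilon)=\sum_I\det(\mathbf v_I)\prod_{\substack{s<s'\\ s,s'\in I}}\varphi_{ss'},\qquad
\varphi_{ss'}=\frac{(z_s-z_{s'})^2}
{(\theta_s-\theta_{s'})(\theta_s^2+\theta_s\theta_{s'}+\theta_{s'}^2)}.
\ee

Let us find the order of $\varphi_{ss'}$ at $\epsilon=0$. The last factor in the denominator takes
the value $i^2+ii'+i'^2=(i-\omega i')(i-\omega^2i')$, which is nonzero because $p>3r^2$. The same
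identity shows that the numerator does not vanish when $e\ne e'$. When $e=e'$ it does not vanish
provided $i\ne i'$. Therefore $\varphi_{ss'}$ has order exactly $-J$ for siblings, order at least
$-1$ for all other pairs, and order exactly $0$ when $i\ne i'$.

Each point has two siblings. A set $I$ therefore contains at most $m$ pairs of siblings, with
equality only if it consists of $r$ complete triples. Any other set contributes to \eqref{Xieps}
with order at least
\be
-J(m-1)-\frac{m(m-1)}2>-Jm.
\ee
If $I$ consists of $r$ complete triples, $\det(\mathbf v_I)$ vanishes unless their values of $i$
are distinct and their values of $j$ are distinct. In that case $I=\{(i,\sigma(i),e)\}$ for a
permutation $\sigma$ of $\{1,\ldots,r\}$. Sorting the columns by $e$ makes $\mathbf v_I$ block
diagonal, so
\be
\det(\mathbf v_I)=\pm(\mathrm{sgn}\,\sigma)^2\prod_{i=1}^r\mathcal A_{i\sigma(i)},
\ee
with an overall sign that does not depend on $\sigma$. This cancellation of signs between two
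determinants is the one familiar from mixed discriminants.\cite{gurvits}

For such a set the product of the $\varphi_{ss'}$ has order exactly $-Jm$, and its leading
coefficient does not depend on $\sigma$. Indeed, a pair of siblings contributes
$(\omega^e-\omega^{e'})^2/(3e-3e')$. Any other pair has $i\ne i'$ and contributes its value at
$\epsilon=0$, which involves only $i,i',e,e'$. Hence
\be\label{perm}
\epsilon^{Jm}\,\Xi(\epsilon)\Big|_{\epsilon=0}\doteq\sum_\sigma\prod_{i=1}^r\mathcal A_{i\sigma(i)}
=\mathrm{per}\,\mathcal A.
\ee

It remains to compute $\Xi(\epsilon)$. Let $\Pi(\epsilon)=\prod_sz_s\prod_{s<s'}(z_s^3-z_{s'}^3)$,
where the products run over all $M$ points. Both $\Pi$ and $\Pi\,\Xi$ are polynomials of degree at
most $2JM^2$, and $\Pi$ is not zero. So there are more than $2JM^2$ elements of $\Fp$ at which
$\Pi$ does not vanish. At each of them the $z_s$ are nonzero with distinct cubes, and
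Section~\ref{sec:choose} gives the value of $\Xi$. Interpolation recovers $\Pi\,\Xi$, and
\eqref{perm} gives $\mathrm{per}\,\mathcal A$ modulo $p$.

Since $0\le\mathrm{per}\,\mathcal A\le r!$, its residues modulo $r$ such primes determine it. By
the prime number theorem for arithmetic progressions, these primes can be taken polynomially large
in $r$ and found by direct search. The channel number $n$, the order $k\le K$, the exponent
$q<n(n^2+k)$ and the number of calls to the subroutine are then all polynomial in $r$. The
permanent is accessible, and Result 2 is proved.

\section{Typical barriers}

Result 3 follows by Lipton's method of random lines.\cite{lipton,gs} By Result 2 and homogeneity,
it suffices to compute the term $X_k$ of $\langle G^q\rangle$ at a given integer point
$\mathbf x\in\mathbb Z^{2n}$. After multiplication by the denominator found in
Section~\ref{sec:iso}, $X_k$ is an integer polynomial of degree $k$. Its value at $\mathbf x$ has
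polynomial bit length, by \eqref{bound}. It is thus enough to find this value modulo each of
polynomially many primes $p>3k+4$ of polynomial size.

Choose $\mathbf y$ uniformly in $\Fp^{2n}$. For each $\tau\ne0$ the point
$\mathbf x+\tau\mathbf y$ is uniform in $\Fp^{2n}$. Lift each of its coordinates to a uniformly
chosen representative in $[0,p\lfloor2^L/p\rfloor)$, where $2^L\ge200np$. After division by $2^L$,
the lifted point is within $1/100$ in total variation of a uniform point of the grid in Result 3.
By homogeneity, the assumed algorithm therefore gives the value of our polynomial at
$\mathbf x+\tau\mathbf y$, modulo $p$, with error probability at most $0.11$.

By Markov's inequality, with probability greater than $2/3$ at most a third of these $p-1$ values
are wrong. The Berlekamp-Welch algorithm\cite{gs} recovers in polynomial time a polynomial of
degree at most $k$ from $p-1$ values with at most $(p-k-2)/2$ errors. It thus yields the
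restriction of our polynomial to the line, and in particular its value at $\tau=0$. Repetition and
a majority vote make the failure probability exponentially small. This proves Result 3.

\section{Conclusion}

We have located a limit to the exact theory of transport through non-ideal chaotic cavities with
$\beta=2$. When only the narrower lead has barriers, the moments and distribution of the
conductance and the jpd of reflection eigenvalues can be expanded to any order in polynomial time.
When both leads have channel-dependent barriers, the same problems are \#P-hard, and so is
evaluation to a prescribed number of digits. This is true for leads of equal width and for
arbitrarily weak barriers. The conductance of any one sample is trivial to compute from $S$, so the
difficulty is created by the ensemble average.

The lower bound concerns exact or high-precision answers, for growing channel numbers and moments
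of growing order. It does not apply to a fixed low moment such as the mean or the variance, to
Monte Carlo estimates, or to large-$N$ asymptotics. It also leaves room for exact representations
by sums over partitions or by integrals of high dimension, although these cannot be evaluated
efficiently in general unless permanents can.

Our reduction uses many different opacities in each lead, chosen independently in the two leads. We
do not know whether the problem stays hard when one of the two barriers is uniform, or when
$\gamma=\gamma'$. For $\beta=1$ and $\beta=4$ we do not know the answer even with a single
non-ideal lead.

\end{document}
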